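# A Short Proof of Corrected Bias and Variance Expansions for the Alharbi–Patil Error Variance Estimator

Claude

*Autonomous unpublished manuscript*

Alharbi and Patil estimate the error variance in nonparametric regression by averaging products of responses and leave-one-out kernel residuals. Their main theorem, a bias and variance expansion under a uniform random design, is false as printed. Their calculation concerns unnormalized weights and the variance given the design, and it loses a sign and two boundary terms. This note gives a short proof of the corrected expansions for that setting, under the original assumptions and for the whole original bandwidth range. The proof uses one orthogonal decomposition, the variance of a sample mean and Taylor's formula. A separate argument gives the bias and unconditional variance for normalized weights. It covers nonnegative kernels and, after a truncation, signed kernels whose mass stays positive at the boundary.

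## 1. Introduction

Consider the regression model

$$Y_i=m(x_i)+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$

The errors are independent and identically distributed (i.i.d.), with mean zero and variance $\sigma^2>0$, and are independent of the design $X=(x_1,\dots,x_n)$. Write $\mu_k=E\varepsilon_1^k$.

Two approaches to estimating $\sigma^2$ are well established. Residual-based methods, such as that of Hall and Marron (1990), fit $m$ and then square the residuals. Difference-based methods, such as those of Rice (1984) and Müller et al. (2003), cancel $m$ by subtracting nearby responses. Alharbi and Patil instead use

$$T=\frac1n\sum_{i}\Big(Y_i-\sum_{j}v_{ij}Y_j\Big)Y_i,\qquad v_{ii}=0. \tag{2}$$

Two choices of weights occur in their paper. With $K_h(u)=K(u/h)/h$ and $i\ne j$, these are

$$a_{ij}=\frac{K_h(x_i-x_j)}{n-1},\qquad w_{ij}=\frac{a_{ij}}{\sum_{k\ne i}a_{ik}}. \tag{3}$$

Their estimator $\hat\sigma^2$ is defined with $v=w$. Their appendix analyzes the statistic with $v=a$, denoted here by $\hat\sigma_0^2$.

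That appendix computes the second moment and the squared mean separately. It arrives at seven sums, four of them over triples of indices, and refers to Alharbi (2011) for details. I have not seen that dissertation, and I know of no other proof. The proof below never forms the triple sums. They come from expanding a square in the coefficient of $\varepsilon_i$, and that coefficient, given $x_i$, is a sample mean.

The starting identity is the classical variance formula for a quadratic form, which is reproved here. Its use for variance estimators follows Dette et al. (1998). The closest calculation I know is that of Tong et al. (2013, Appendix D), who also leave the linear coefficients unexpanded, for another estimator on an equally spaced design. Symmetrizing the weights $w_{ij}$ gives a smoother of the type studied by Linton and Jacho-Chávez (2010). As I recall, the factor $\int(K-K*K)^2$ found below appears in their pointwise variances.

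## 2. The Main Results

### The Asymptotic Results

The assumptions are those of Alharbi and Patil, except that $K$ need not be differentiable.

**A1:** $\int K=1$, $\int u^jK(u)\,du=0$ for $0<j<p$, and $\kappa_p=\int u^pK(u)\,du\neq0$.

**A2:** $K$ is bounded, symmetric and zero outside $[-1,1]$. In particular, $p\geq 2$ is even.

**A3:** The $x_i$ are independent and uniform on $[0,1]$.

**A4:** $m\in C^p[0,1]$ and $\mu_4<\infty$.

**A5:** $h\to0$ and $nh\to\infty$ as $n\to\infty$.

Their constants are

$$C_1=\frac{(-1)^p\kappa_p}{p!}\int_0^1 mm^{(p)},\qquad C_2=\mu_4-\sigma^4,\qquad C_3=\Big(2\sigma^4+4\sigma^2\int_0^1m^2\Big)\int K^2 .$$

For $h\asymp n^{-\alpha}$ with $1/3<\alpha<1$, their Theorem 2.1 asserts that

$$E\hat\sigma^2-\sigma^2=h^pC_1+o(h^p)+O(n^{-1}), \tag{4}$$

$$\operatorname{Var}\hat\sigma^2=n^{-1}C_2+n^{-2}h^{-1}C_3+o(n^{-2}h^{-1}). \tag{5}$$

It also gives $n^{-2/(2p+1)}$ as the optimal bandwidth. Counterexamples appear in the Discussion. To state the corrected result, put

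$$\tau_k(s)=\int_s^\infty u^kK(u)\,du,\qquad M_k=m(0)^k+m(1)^k.$$

**Theorem 2.1.** *Assume A1–A5 and $h\asymp n^{-\alpha}$ with $1/3<\alpha<1$. Then*

$$\begin{aligned}
(i)\quad& E\hat\sigma_0^2-\sigma^2=hB_1-h^pC_1+o(h^p)+O(n^{-1}),\\
(ii)\quad& E\operatorname{Var}(\hat\sigma_0^2\mid X)=n^{-1}C_2+n^{-1}hB_2+n^{-2}h^{-1}C_3+o(n^{-2}h^{-1}),
\end{aligned}$$

*where*

$$B_1=M_2\int_0^1\tau_0,\qquad B_2=4\mu_3M_1\int_0^1\tau_0+4\sigma^2M_2\int_0^1\tau_0^2 .$$

*(iii) Suppose also that $C_1\ne0$ and that $m,\dots,m^{(p-2)}$ vanish at $0$ and $1$. Then, for every bandwidth satisfying A5, even outside the range above,*

$$(E\hat\sigma_0^2-\sigma^2)^2+E\operatorname{Var}(\hat\sigma_0^2\mid X)=n^{-1}C_2+\{1+o(1)\}\big(n^{-2}h^{-1}C_3+h^{2p}C_1^2\big).$$

*The last factor is minimized at $h=\{C_3/(2pC_1^2)\}^{1/(2p+1)}n^{-2/(2p+1)}$.*

**Remark.** The seven sums of Alharbi and Patil add up to $\operatorname{Var}(\hat\sigma_0^2\mid X)$, and averaging over the design makes their replacement of sums by integrals precise. If $m(0)=m(1)=0$, then $B_1=B_2=0$, and the right sides of (i) and (ii) are those of (4) and (5), apart from the sign of $C_1$. If $\alpha>1/2$, the $B_2$ term falls into the remainder for every $m$.

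The normalized weights need a convention, since their denominators can vanish. Any $w_{ij}$ that is undefined or exceeds $1$ in absolute value is set to zero. For $K\ge0$, this says only that $0/0=0$. Let $F=1-\tau_0$.

**Theorem 2.2.** *Assume A1–A5 and $h\asymp n^{-\alpha}$ with $1/3<\alpha<1$. Assume also that $F>0$ on $[0,1]$, as is automatic when $K\geq0$. With the convention above,*

$$\begin{aligned}
(i)\quad& E\hat\sigma^2-\sigma^2=h^2B_1^*-h^pC_1+o(h^p)+O(n^{-1}),\\
(ii)\quad& \operatorname{Var}\hat\sigma^2=n^{-1}C_2+n^{-1}hB_2^*+n^{-2}h^{-1}C_3^*+o(n^{-2}h^{-1}),\\
(iii)\quad&\sqrt n\,(\hat\sigma^2-\sigma^2)\xrightarrow{d}N(0,C_2).
\end{aligned}$$

*Here, with $\gamma(s)=\int_0^\infty K(s-t)F(t)^{-1}dt$,*

$$B_1^*=\{m(1)m'(1)-m(0)m'(0)\}\int_0^1\frac{\tau_1}{F},\qquad B_2^*=\sigma^2M_2\int_0^2(1-\gamma)^2,$$

$$C_3^*=2\sigma^4\int K^2+\sigma^2\int(K-K*K)^2\int_0^1m^2 .$$

### Discussion

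Take $m(x)=x(1-x)$, $K(u)=\frac{15}{16}(1-u^2)^2$ on $[-1,1]$, and $h=n^{-2/5}$. All the original assumptions hold, the four boundary constants vanish, and $C_1=-1/42$. Both statistics therefore have bias asymptotic to $+h^2/42$. Since $n^{-1}=o(h^2)$, this contradicts (4) for either choice of weights.

The same example contradicts (5). For $K\ge0$, Young's inequality gives

$$\int(K-K*K)^2\le\int K^2+\int(K*K)^2\le2\int K^2,$$

so $C_3^*<C_3$ whenever $m\not\equiv0$. Nor does (5) hold for the unconditional variance of $\hat\sigma_0^2$. That variance exceeds the quantity in Theorem 2.1(ii) by at least $n^{-1}\{\operatorname{Var}m^2(x_1)+o(1)\}$, as shown at the end of the Appendix.

The best bandwidth for $\hat\sigma^2$, within the range and assumptions of Theorem 2.2, depends on the endpoints. If $p=2$, $C_1\ne0$ and $m(0)=m(1)=0$, it has the stated order $n^{-2/5}$. If $M_2>0$, then $B_2^*>0$, because $\gamma$ is continuous and $\gamma(0)=\int_0^1F'/F=\log2\neq1$. The best order is then $n^{-1/2}$, which balances the two second-order variance terms and leaves a squared bias of $O(n^{-2})$.

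## 3. Finite Sample Behavior

The sign of the bias can be checked without asymptotics. Put $\rho(t)=\int_0^{1-t}m(x)m(x+t)\,dx$. For $n\ge2$ and $h\le1$, taking expectations in (2) gives

$$E\hat\sigma_0^2-\sigma^2=\int K(u)\{\rho(0)-\rho(h|u|)\}\,du .$$

For the $m$ and $K$ of the Discussion, $\rho(t)=(1-5t^2+5t^3-t^5)/30$. The bias is therefore exactly

$$\frac{h^2}{42}-\frac{5h^3}{384}+\frac{h^5}{960}>0 .$$

## 4. Conclusion

The printed theorem cannot be proved verbatim. For the statistic that Alharbi and Patil analyze, their three constants and the missing boundary terms follow from the first two moments of one sample mean. Theorem 2.2 is a supplement, and its longer proof is not needed for Theorem 2.1. Under its assumptions, their first-order conclusion for $\hat\sigma^2$ is correct. No claim is made for normalized signed kernels with $F\le0$ somewhere on $[0,1]$.

## Appendix

Write $m_i=m(x_i)$ and take $h<1/4$. Integrals in a design variable run over $[0,1]$. The condition $\alpha>1/3$ gives $nh^3\to0$.

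### Proof of Theorem 2.1

**Step 1: Averaging over the errors.** For weights in (2) that depend only on $X$, put

$$\bar v_{ij}=\tfrac12(v_{ij}+v_{ji}),\qquad r_i=m_i-\sum_j\bar v_{ij}m_j,\qquad b=\frac1n\sum_im_ir_i .$$

Substituting (1) in (2) gives

$$T=b+\frac1n\sum_i(\varepsilon_i^2+2r_i\varepsilon_i)-\frac2n\sum_{i<j}\bar v_{ij}\varepsilon_i\varepsilon_j. \tag{6}$$

Given $X$, all the summands are uncorrelated. Those in the first sum are independent, and the product of $\varepsilon_i\varepsilon_j$ with any other summand contains $\varepsilon_i$ or $\varepsilon_j$ to the first power only. Hence $E(T\mid X)=\sigma^2+b$, and the conditional variances add. Both choices in (3) treat the indices exchangeably, so

$$nE\operatorname{Var}(T\mid X)=C_2+4\mu_3Er_1+4\sigma^2Er_1^2+2\sigma^4(n-1)E\bar v_{12}^2. \tag{7}$$

**Step 2: Averaging over the design.** Now take $v=\bar v=a$. Given $x_1=x$, the variable $r_1$ is the average of the $n-1$ i.i.d. variables $m(x)-K_h(x-x_j)m_j$. Its conditional mean is the uniformly bounded function

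$$g(x)=m(x)-\int K_h(x-y)m(y)\,dy .$$

Therefore

$$Eb=\int mg,\qquad Er_1=\int g,\qquad Er_1^2=\int g^2+\frac{E\{K_h^2(x_1-x_2)m_2^2\}+O(1)}{n-1}.$$

The integral $\int K_h^2(x-y)\,dx$ equals $h^{-1}\int K^2$ for $y\in[h,1-h]$ and is no larger elsewhere. So, for bounded $\phi$,

$$E\{K_h^2(x_1-x_2)\phi(x_2)\}=h^{-1}\int K^2\int\phi+O(1). \tag{8}$$

Using $\phi=m^2$ and $\phi=1$ turns (7) into

$$nE\operatorname{Var}(\hat\sigma_0^2\mid X)=C_2+\frac{C_3}{nh}+\int(4\mu_3g+4\sigma^2g^2)+O(n^{-1}). \tag{9}$$

**Step 3: Taylor's formula.** Uniformly for $h\le x\le1-h$,

$$g(x)=-\frac{(-h)^p\kappa_p}{p!}\,m^{(p)}(x)+o(h^p). \tag{10}$$

Since $\int_{-1}^sK=1-\tau_0(s)$ and $\int_{-1}^suK(u)\,du=-\tau_1(s)$, we also have, uniformly for $0\le s\le1$,

$$g(hs)=m(hs)-\int_{-1}^sK(u)m(hs-hu)\,du=m(hs)\tau_0(s)-hm'(0)\tau_1(s)+O(h^2). \tag{11}$$

Thus

$$\int_0^hmg=hm(0)^2\int_0^1\tau_0+h^2m(0)m'(0)\int_0^1\{2s\tau_0(s)-\tau_1(s)\}\,ds+O(h^3).$$

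The last integral is zero, because both of its parts equal $\int_0^1u^2K(u)\,du$ by Fubini's theorem. The reflection $x\mapsto1-x$ handles the other endpoint. Adding the interior contribution from (10) gives

$$\int mg=hB_1-h^pC_1+o(h^p)+O(h^3).$$

This proves (i), since $h^3=o(n^{-1})$.

Equations (10) and (11) also give $\int g^k=hM_k\int_0^1\tau_0^k+O(h^2)$ for $k=1,2$. Substitution in (9) proves (ii), since $h^2=o\{(nh)^{-1}\}$.

For (iii), note that (9) and (10) hold for every bandwidth satisfying A5. The endpoint condition makes $m=O(h^{p-1})$ within $2h$ of the endpoints, and hence $g=O(h^{p-1})$ within $h$ of them. So $\int mg=-h^pC_1+o(h^p)$, and the integral in (9) is $O(h^p)$. Its contribution is negligible because

$$2h^p/n\le h^{1/2}(h^{2p}+n^{-2}h^{-1}).$$

Differentiating $n^{-2}h^{-1}C_3+h^{2p}C_1^2$ gives the minimizer. ∎

### Proof of Theorem 2.2

Put $\eta=(nh)^{-1/2}$, so that $h=o(\eta)$ and $n^{-1}=h\eta^2$. Two standard facts are used.

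**(R)** (Rosenthal, 1970.) For centered i.i.d. $Z_j$ and $k\ge2$,

$$E\Big|\sum_{j=1}^\ell Z_j\Big|^k\le c_k\{(\ell EZ_1^2)^{k/2}+\ell E|Z_1|^k\}.$$

In particular, suppose that $n-1$ i.i.d. variables are $O(1/h)$ and are nonzero with probability $O(h)$. Their average then differs from its mean by $O(\eta)$ in each $L^k$.

**(H)** (Hoeffding, 1948.) Let $z_1,\dots,z_\ell$ be i.i.d., and let $U$ be the average of a square-integrable $H(z_i,z_j)$ over $i\ne j$. Put $H_1(z)=EH(z,z_2)$ and $H_2(z)=EH(z_1,z)$. Then

$$U=\frac1\ell\sum_i(H_1+H_2)(z_i)-EH+R,\qquad ER^2\le\frac{2EH^2}{\ell(\ell-1)},$$

where $R$ is centered and uncorrelated with the sum.

**Step 1: The denominators.** Define

$$q(x)=\int K_h(x-y)\,dy,\qquad \psi(x)=\int K_h(x-y)\{m(x)-m(y)\}\,dy .$$

Then $q=1$ on $[h,1-h]$, and $q(hs)=q(1-hs)=F(s)$ for $0\le s\le1$. So $q$ is bounded away from zero. Also $\psi=g-(1-q)m$. Thus $\psi=g$ on $[h,1-h]$, while (11) gives $\psi(hs)=-hm'(0)\tau_1(s)+O(h^2)$. By (10) and reflection,

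$$\int|\psi|=O(h^2),\qquad\int\psi^2=O(h^3),\qquad\int\frac{m\psi}q=h^2B_1^*-h^pC_1+o(h^p)+O(h^3). \tag{12}$$

Put $q_i=q(x_i)$ and

$$D_i=\sum_ja_{ij},\qquad\delta_i=D_i-q_i,\qquad N_i=\sum_ja_{ij}(m_i-m_j),\qquad\Lambda=\sum_j|a_{1j}|.$$

Let $\|\cdot\|_k$ be the $L^k$ norm given $x_1=x$. All bounds in this norm are uniform in $x$. By (R),

$$\|\delta_1\|_k=O(\eta),\qquad\|N_1-\psi(x)\|_k=O(h\eta),\qquad\|\Lambda\|_k=O(1). \tag{13}$$

Let $G=\{\max_i|\delta_i|\le\eta^{3/4}\}$. Markov's inequality gives $P(G^c)=O(n\eta^{k/4})$ for every $k$. Since $\alpha<1$, this is smaller than any power of $1/n$. As $|w_{ij}|\le1$, the functions of the design below are bounded by a fixed power of $n$. Their values on $G^c$ therefore have a negligible effect on moments, and remainder terms are taken to be zero there.

On $G$, for large $n$, the $D_i$ are bounded away from zero and $a_{ij}/D_i=O(\eta^2)$. So no weight is truncated, each row of weights sums to one, and

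$$D_i^{-1}=q_i^{-1}-q_i^{-2}\delta_i+O(\delta_i^2). \tag{14}$$

In particular, $\bar w_{12}=a_{12}\{(q_1^{-1}+q_2^{-1})/2+o(1)\}$ uniformly on $G$. When $a_{12}\ne0$, we have $q_1=q_2=1$ unless $x_2$ is within $2h$ of an endpoint. That region contributes $O(1)$ to (8), so

$$(n-1)E\bar w_{12}^2=\eta^2\int K^2+o(\eta^2). \tag{15}$$

**Step 2: The conditional bias.** Let $d_i=m_i-\sum_jw_{ij}m_j$, so that $b=n^{-1}\sum_im_id_i$. On $G$,

$$d_i=N_i/D_i=N_i/q_i+e_i,\qquad e_i=O(|N_i\delta_i|).$$

By (13) and the Cauchy–Schwarz inequality, $\|e_1\|_2=O(\eta|\psi(x)|+n^{-1})$. Then (12) gives $E|e_1|=O(n^{-1})$ and $Ee_1^2=O(h^2/n+n^{-2})$. The same two bounds hold for $n^{-1}\sum_im_ie_i$, by the triangle inequality.

The other part of $b$, namely $n^{-1}\sum_im_iN_i/q_i$, has the form in (H) with

$$H(y,z)=K_h(y-z)\{m(y)-m(z)\}m(y)/q(y).$$

This function is uniformly bounded and vanishes for $|y-z|>h$, so $H_1,H_2=O(h)$. Consequently,

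$$Eb=\int\frac{m\psi}{q}+O(n^{-1}),\qquad n\operatorname{Var}b=O(h^2+n^{-1})=o(\eta^2). \tag{16}$$

With (12), this proves (i). Because the rows sum to one on $G$, we also have $2\sum_ir_i=\sum_id_i$ there. Hence

$$Er_1=\frac12\int\frac\psi q+O(n^{-1})=o(\eta^2). \tag{17}$$

**Step 3: The second moment of $r_1$.** Condition on $x_1=x$. Whenever $a_{1j}\ne0$, we have $m_j=m(x)+O(h)$. So on $G$, $2r_1=m(x)(1-\sum_ja_{1j}/D_j)+O(h\Lambda)$, and (14) gives

$$2r_1=m(x)\Big(1-\sum_j\frac{a_{1j}}{q_j}+\sum_j\frac{a_{1j}\delta_j}{q_j^2}\Big)+O\{(h+\eta^{3/2})\Lambda\}. \tag{18}$$

The second sum equals $(n-1)^{-2}\sum_{j\ge2}\sum_{k\ne j}H(x_j,x_k)$, where now

$$H(y,z)=K_h(x-y)\{K_h(y-z)-q(y)\}/q(y)^2.$$

The terms with $k=1$ contribute $O(\eta^2\Lambda)$. Apply (H) to the others, with $\ell=n-1$. Here $EH^2=O(h^{-2})$, $H_1=0$ and $H_2(z)=L(z)-c(x)=O(1/h)$, where

$$L(z)=\int\frac{K_h(x-y)K_h(y-z)}{q(y)^2}\,dy,\qquad c(x)=\int\frac{K_h(x-y)}{q(y)}\,dy.$$

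The second sum in (18) is therefore $(n-1)^{-1}\sum_{j\ge2}L(x_j)-c(x)$, up to $O(\eta^2)$ in $\|\cdot\|_2$. Put

$$\xi(z)=\frac{K_h(x-z)}{q(z)}-L(z),\qquad S=\frac1{n-1}\sum_{j\ge2}\xi(x_j).$$

On $G$, equation (18) becomes

$$2r_1=m(x)\{1-c(x)-S\}+R',\qquad\|R'\|_2=o(\eta). \tag{19}$$

Since $\int\xi=c(x)-c(x)=0$ and $\int\xi^2=O(1/h)$, the variable $S$ is conditionally centered and $\|S\|_2=O(\eta)$.

For $x\in[2h,1-2h]$, we have $c(x)=1$ and $\xi(z)=(K-K*K)_h(x-z)$, so

$$\|S\|_2^2=\frac1{(n-1)h}\int(K-K*K)^2.$$

Near the endpoints, $c(hs)=c(1-hs)=\gamma(s)$ for $0\le s\le2$.

Now square (19), take conditional expectations and integrate over $x$. The terms involving $R'$ contribute $o(\eta)\cdot O(h+\eta)=o(\eta^2)$. Thus

$$4Er_1^2=hM_2\int_0^2(1-\gamma)^2+\eta^2\int(K-K*K)^2\int m^2+o(\eta^2). \tag{20}$$

**Step 4: Collecting terms.** Substitute (15), (17) and (20) in (7). Since $\operatorname{Var}\hat\sigma^2=E\operatorname{Var}(\hat\sigma^2\mid X)+\operatorname{Var}b$, part (ii) follows from (16).

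By (6) and the same estimates,

$$nE\Big(\hat\sigma^2-\frac1n\sum_i\varepsilon_i^2\Big)^2=nEb^2+4\sigma^2Er_1^2+2\sigma^4(n-1)E\bar w_{12}^2\to0 .$$

The central limit theorem for the $\varepsilon_i^2$ now gives (iii). ∎

### The Unconditional Variance of $\hat\sigma_0^2$

For $v=a$, the variable $b$ has the form in (H) with $H(y,z)=m(y)^2-K_h(y-z)m(y)m(z)$. Here $H_1+H_2=2mg-m^2+\int m^2$, and $\int g^2\to0$. Hence

$$\operatorname{Var}\hat\sigma_0^2-E\operatorname{Var}(\hat\sigma_0^2\mid X)=\operatorname{Var}b\ge n^{-1}\{\operatorname{Var}m^2(x_1)+o(1)\},$$

as stated in the Discussion. ∎
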